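# A sharp lower bound for recovering large cliques from a random clique cover

Claude

*Autonomous unpublished manuscript*

## Abstract

A random clique cover builds a graph from $N$ latent cliques drawn from a stable beta Indian buffet process. We determine how well any method can recover these cliques when the concentration $c$ diverges, the mean clique size $\alpha$ grows faster than $\log c$, and both $\alpha$ and $N\ge c$ are at most polynomial in $c$. For known hyperparameters, a fixed discount $\sigma\in(0,1)$ and a fixed within-clique edge probability, the smallest achievable membership error converges to an explicit gamma tail probability. The transition occurs at $N\asymp c^2(\alpha/\log c)^{1/(1-\sigma)}$, and the memberships lost are those of the vertices in the most cliques. A posterior draw has asymptotically twice the optimal error. If $\alpha$ is at least a power of $c$, polynomial-time estimators achieve the same error curve with a different constant, up to any fixed tolerance.

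## 1 INTRODUCTION

Many networks record pairwise contacts that arise from group activity, and often the groups are what we want to know. Williamson and Tec (2019) proposed a Bayesian nonparametric model for such networks. Groups are rows of a stable beta Indian buffet process (Teh and Görür, 2009), and each group contributes a clique or a random subgraph of one. They showed that the resulting graphs combine sparsity with local density. They also inferred latent cliques in a co-authorship network, and displayed, from one posterior draw, the cliques of the author who belonged to the most.

This raises the question of how far such inference could be improved by a better sampler or a different estimator. Existing recovery theory does not answer it. The sharp results for hypergraph projections concern groups of a fixed size on statistically identical vertices (Bresler et al., 2025). The guarantees for large overlapping cliques assume identical vertices and an edge density bounded away from one (Göbel et al., 2025). Under the stable beta process, vertices are very unequal, and the members of a typical clique may be almost all adjacent through other cliques.

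In this paper we find the exact limiting error in the regime of large cliques described in the abstract, for both the fully and the partially observed model (Section 2). The limit comes from a threshold that acts on each vertex separately. The memberships of a vertex that lies in more than

$$k^*=c\,(I\alpha/\log c)^{1/(1-\sigma)}$$

cliques cannot be recovered, where $I$ is an explicit constant. This remains true if the memberships of all other vertices are revealed (Section 3). Below the threshold, almost all memberships can be recovered from the graph alone (Section 4).

The power law is what makes recovery possible. Every clique has some rare members, and these form a sparse subgraph in which the cliques can be identified. Each rare vertex then acts as a pooled test: an edge to it says that a vertex belongs to at least one of its cliques.

## 2 RECOVERING A RANDOM CLIQUE COVER

### 2.1 THE MODEL

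Let $(\mu_v)$ be the atoms of a Poisson process on $(0,1)$ with intensity

$$\nu(d\mu)=\frac{\beta}{\Gamma(1-\sigma)}\mu^{-1-\sigma}(1-\mu)^{c+\sigma-1}d\mu,\qquad \beta=\alpha\frac{\Gamma(1+c)}{\Gamma(c+\sigma)} .$$

Atom $v$ joins each of the cliques $\mathcal C_1,\dots,\mathcal C_N$ independently with probability $\mu_v$. We condition on $N$ throughout. Write $S_v=\{n:v\in\mathcal C_n\}$ and $m_v=|S_v|$. The vertex set is $V=\{v:m_v\ge1\}$, with uninformative labels.

Each clique joins each pair of its members independently with probability $\pi$, and $G$ is the union of these edges. Thus $\pi=1$ is the fully observed model, and $\pi<1$ is the noisy-OR model of Williamson and Tec.

An estimator is a possibly randomized function of $G$ and the parameters that returns $N$ subsets of $V$. Its error is

$$\mathrm{err}=\frac1{N\alpha}\min_{\phi}\sum_{n=1}^N|\mathcal C_n\,\triangle\,\hat{\mathcal C}_{\phi(n)}|,$$

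where $\phi$ ranges over permutations. Let $R^*$ be the infimum of $\mathbb E\,\mathrm{err}$ over all estimators. Clique sizes are Poisson$(\alpha)$, so returning empty sets gives expected error 1.

Put

$$\ell=\log c,\qquad k_0=c(\alpha/\ell)^{1/(1-\sigma)},\qquad N_0=ck_0 .$$

Unless stated otherwise, limits are taken under the following assumption.

**Assumption A.** The parameters $\sigma\in(0,1)$ and $\pi\in(0,1]$ are fixed. We have $c\to\infty$, $\alpha/\ell\to\infty$, $N\ge c$ and $\alpha,N\le c^{O(1)}$. Finally, $N/N_0\to\kappa\in[0,\infty]$.

### 2.2 THE LIMITING ERROR

Let $H$ be the binary entropy in nats. For $x>0$, define

$$\mathrm{mi}(x)=H(e^{-\pi x})-\mathbb E\,H\big((1-\pi)^{\mathrm{Poisson}(x)}\big),$$

with $0^0=1$. Let $\mathrm{kl}(x)$ be the Kullback–Leibler divergence of Bernoulli$((1-\pi)e^{-\pi x})$ from Bernoulli$(e^{-\pi x})$. Set

$$I=\int_0^\infty\frac{\mathrm{mi}(x)\,x^{-1-\sigma}}{\Gamma(1-\sigma)}dx,\qquad I_{\rm sep}=\int_0^\infty\frac{\mathrm{kl}(x)\,x^{-\sigma}}{\Gamma(1-\sigma)}dx .$$

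Both constants are positive and finite. With $W\sim\mathrm{Gamma}(1-\sigma,1)$, define

$$R_J(\kappa)=\mathbf P\big(\kappa W>J^{1/(1-\sigma)}\big),$$

so that $R_J(0)=0$ and $R_J(\infty)=1$.

**Proposition 1.** *Under Assumption A:*

1. *$R^*\to R_I(\kappa)$.*
2. *The expected error of a draw from the posterior given $G$ tends to $2R_I(\kappa)$.*
3. *Suppose also that $\alpha\ge c^\gamma$ for some fixed $\gamma>0$. For every $\epsilon>0$, some estimator running in time polynomial in $|V|$ and $N$ has $\limsup\mathbb E\,\mathrm{err}\le R_{I_{\rm sep}}(\kappa)+\epsilon$.*

In part 3, evaluating one-dimensional integrals and sampling beta variables count as elementary operations.

For $\pi=1$, expanding the logarithms in powers of $e^{-x}$ gives

$$I=1+\frac1\sigma\sum_{j\ge2}\frac{j^\sigma-1}{j(j-1)},\qquad I_{\rm sep}=\zeta(2-\sigma).$$

For example, at $\sigma=1/2$ the optimal error is $\mathrm{erfc}(I/\sqrt\kappa)$ with $I\approx3.37$, while $I_{\rm sep}\approx2.61$.

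The scale $N_0$ is large. Consider instead $\alpha c$ identical vertices that join each clique with probability $1/c$, as in the clique matrices of Barber (2008). Clique sizes and overlaps have the same order as in our model. But a pair is non-adjacent with probability $(1-\pi/c^2)^N$, so the graph is complete with high probability once $N$ exceeds a constant times $c^2\log c$. If $\alpha\ge c^\gamma$, then $N_0$ exceeds this by a power of $c$.

### 2.3 PRELIMINARIES

The measure $\mu\,\nu(d\mu)/\alpha$ is the Beta$(1-\sigma,c+\sigma)$ law. Let $B$ have this law and let $M=1+\mathrm{Binomial}(N-1,B)$. For $f\ge0$,

$$\mathbb E\sum_v m_vf(m_v)=N\alpha\,\mathbb E f(M).\tag{1}$$

Since $cB$ converges in law to $W$ and $\beta\sim\alpha c^{1-\sigma}$,

$$\mathbb EM\le 2N/c,\qquad M/k_0\Rightarrow\kappa W,\qquad \beta k_0^{\sigma-1}\sim\ell .\tag{2}$$

Hence $R_I(\kappa)$ is the limiting share of memberships held by vertices with $m_v>k^*=I^{1/(1-\sigma)}k_0$.

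The intersection of two cliques has Poisson size with mean $\alpha(1-\sigma)/(1+c)$. Because $\alpha\gg\log N$, Chernoff bounds show that with high probability (w.h.p.)

$$\max_n|\mathcal C_n|\le2\alpha,\qquad \max_{n\ne n'}|\mathcal C_n\cap\mathcal C_{n'}|=o(\alpha).\tag{3}$$

On this event, replacing an estimated set of size above $4\alpha$ by the empty set cannot increase the error. Also, $\sum_n|\mathcal C_n|/(N\alpha)$ is bounded in $L^2$. So we may, and always do, make this replacement at a cost of $o(1)$. Events of vanishing probability then contribute $o(1)$ to the expected error.

## 3 LIMITS OF RECOVERY

### 3.1 THE MEMBERSHIPS OF ONE VERTEX

Let $\mathbf P_k$ describe the model with one extra vertex $u$, whose membership set $S$ is an independent uniform $k$-subset of $[N]$. Let $Y_v$ indicate that $u$ is adjacent to $v$. Given all memberships, the $Y_v$ are independent and

$$\mathbf P_k(Y_v=0\mid S,S_v)=(1-\pi)^{|S\cap S_v|}.$$

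Let $\lambda_k$ be the expected number of vertices with $m_u=k$, so that $\sum_kk\lambda_k=N\alpha$. By the Mecke formula (Last and Penrose, 2017, Chapter 4), the expectation of a sum over these vertices is $\lambda_k$ times the expectation of the summand under $\mathbf P_k$.

Write $\mathcal D=(\mu_v,S_v,Y_v)_{v\ne u}$. Given $\mathcal D$, the graph $G$ is independent of $S$. Estimating $S$ from $\mathcal D$ is a group testing problem with a Poisson process of tests.

Consider a single atom $\mu$. Let $X_1,\dots,X_k$ be its independent Bernoulli$(\mu)$ indicators on $S$, and let $Y$ be its outcome. The law $p_a$ of $Y$ given $X_1,\dots,X_a$ satisfies

$$p_a(0)=(1-\pi)^{X_1+\dots+X_a}(1-\pi\mu)^{k-a}.$$

Write $q=p_0$. For $0<s<1$, define

$$F_s(a)=\mathbb E\left[\Big(\frac{p_a(Y)}{q(Y)}\Big)^s\right]-1,\qquad F_0(a)=\mathbb E\log\frac{p_a(Y)}{q(Y)} .$$

These are nonnegative, and depend also on $k$ and $\mu$.

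**Proposition 2.** *For $0\le s<1$ and $0\le a\le k$, we have $F_s(a)\le(a/k)F_s(k)$.*

*Proof.* Let $\Phi(t)=t^{1+s}-1$, or $\Phi(t)=t\log t$ if $s=0$. Then $F_s(a)=\sum_yq(y)\,\mathbb E\Phi(p_a(y)/q(y))$.

The functional $\mathrm{Ent}(g)=\mathbb E\Phi(g)-\Phi(\mathbb Eg)$ is convex (Latała and Oleszkiewicz, 2000). Indeed, $1/\Phi''$ is concave, so Cauchy–Schwarz and Jensen give

$$(\mathbb Ew)^2\le\mathbb E[\Phi''(g)w^2]\;\mathbb E[1/\Phi''(g)]\le\mathbb E[\Phi''(g)w^2]/\Phi''(\mathbb Eg).$$

This says that the second derivative of Ent in any direction $w$ is nonnegative.

Fix $y$ and put $f_a=p_a(y)/q(y)$. The increment $\mathbb E\Phi(f_{a+1})-\mathbb E\Phi(f_a)$ is the expectation of $\mathrm{Ent}(f_{a+1})$, with Ent taken in the variable $X_{a+1}$. By convexity, averaging $f_{a+1}$ over $X_a$ can only decrease this quantity. By symmetry, the result is the preceding increment. So $F_s$ is convex in $a$, and $F_s(0)=0$. ∎

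### 3.2 A FINITE-SAMPLE LOWER BOUND

Since $p_k\le1$,

$$F_s(k)\le q(0)^{1-s}+q(1)^{1-s}-1\le\min(1,k\mu)^{1-s}.\tag{4}$$

Hence $J_s(k)=\int F_s(k)\,\nu(d\mu)$ is finite for $0<s<1-\sigma$. The next bound does not require Assumption A.

**Proposition 3.** *Let $\alpha>0$, $c>-\sigma$, $1\le k\le N$ and $0<s<1-\sigma$. Let $S'$ be a posterior draw of $S$ given $\mathcal D$, and put*

$$\rho=(k/N)^s\exp\{J_s(k)/k\}.$$

*If $\rho\le1$, then for every $\delta\in(0,1]$,*

$$\mathbf P_k(|S\cap S'|\ge\delta k)\le2(2\rho^\delta)^{k/2}.$$

*Proof.* Let $Q$ be the law of $\mathcal D$ under which, given the atoms and their memberships, the $Y_v$ are independent with laws $q$. Under both laws only finitely many $Y_v$ equal 1, because $\sum_v\mu_v<\infty$.

For a $k$-set $T$, let $L(T)$ be the likelihood ratio of the hypothesis $S=T$ against $Q$. Its average $\bar L$ over $T$ is the density of $\mathcal D$ with respect to $Q$. Hence $\mathbf P_k(\bar L\le t)\le t$ for all $t>0$. Put

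$$L^+=\binom Nk^{-1}\sum_{T:\,|T\cap S|\ge\delta k}L(T).$$

Bayes' rule gives

$$\mathbf P_k(|S\cap S'|\ge\delta k)=\mathbb E[L^+/\bar L]\le t+t^{-s}\,\mathbb E[(L^+)^s].\tag{5}$$

Let $\mathcal F$ be generated by $S$ and $(\mu_v,S_v\cap S,Y_v)_v$. Given $\mathcal F$, the memberships outside $S$ keep their independent Bernoulli laws. So if $T\cap S=A$, then

$$\mathbb E[L(T)\mid\mathcal F]=L_A:=\prod_v\frac{p_A(Y_v)}{q(Y_v)},$$

where $p_A$ is $p_{|A|}$ evaluated on the coordinates in $A$. The Poisson product formula, Fatou's lemma and Proposition 2 give

$$\mathbb EL_A^s\le\exp\int F_s(|A|)\,d\nu\le\exp\{|A|J_s(k)/k\}.$$

The proportion of $k$-sets that contain $A$ is at most $(k/N)^{|A|}$. Conditional Jensen and the subadditivity of $x\mapsto x^s$ now yield

$$\mathbb E[(L^+)^s]\le\sum_{A\subseteq S,\ |A|\ge\delta k}\rho^{|A|}\le(2\rho^\delta)^k .$$

If the right side exceeds 1, the claim is trivial. Otherwise take $t=(2\rho^\delta)^{k/2}$ in (5). ∎

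**Corollary 1.** *Under Assumption A, fix $\epsilon,K>0$. Uniformly over $(1+\epsilon)k^*\le k\le KN/c$, we have $\mathbb E_k|S\cap S'|=o(k)$.*

*Proof.* Bounding $(1-\mu)^{c+\sigma-1}$ by 1 and substituting $x=k\mu$ gives

$$\frac{J_s(k)}{s}\le\beta k^\sigma\int_0^k\frac{F_s(k)|_{\mu=x/k}}{s}\,\frac{x^{-1-\sigma}}{\Gamma(1-\sigma)}dx .$$

By the Poisson limit for $X_1+\dots+X_k$ and the domination (4), the integral converges to a finite limit $I_s$ as $k\to\infty$. Since $(t^s-1)/s$ decreases to $\log t$ as $s\downarrow0$, we have $I_s\downarrow I$.

Choose $s$ so that $\theta:=1-(1+\epsilon)^{\sigma-1}I_s/I>0$. By (2), $J_s(k)/k\le s(1-\theta+o(1))\ell$. Therefore

$$\rho\le K^sc^{-s\theta+o(1)}\to0 .$$

Apply Proposition 3 with arbitrarily small $\delta$. ∎

### 3.3 THE WHOLE COVER

An estimator returns unlabeled sets, and their best matching with the true cliques depends on the memberships that we are trying to hide. The next proof removes this dependence.

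**Proposition 4.** *Fix $\epsilon>0$ and let $V^+=\{u:m_u\ge(1+\epsilon)k^*\}$. Under Assumption A, every estimator whose sets have size at most $4\alpha$ satisfies*

$$\mathbb E\max_\phi\sum_n|\mathcal C_n\cap\hat{\mathcal C}_{\phi(n)}\cap V^+|=o(N\alpha).$$

*Consequently $\liminf R^*\ge R_I(\kappa)$.*

*Proof.* Fix $\delta,K>0$ and put $r=\lceil8/\delta\rceil$. For a vertex $u$, let $T_u$ be the set of $n$ such that some estimated set containing $u$ shares at least $\delta\alpha$ vertices with $\mathcal C_n\setminus\{u\}$. If two of the sets $\mathcal C_n\setminus\{u\}$ share more than $\alpha/r^2$ vertices, put $T_u=\emptyset$ instead. By (3), w.h.p. this exception occurs for no $u$.

For a given $u$, each estimated set contributes fewer than $r$ indices. Otherwise its size would be at least $r\delta\alpha-\alpha/2>4\alpha$. Hence $\sum_u|T_u|\le4rN\alpha$.

If a matched pair shares at least $\delta\alpha+1$ vertices, then each shared vertex $u$ has $n\in S_u\cap T_u$. So w.h.p., for every $\phi$, the sum in the statement is at most

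$$N(\delta\alpha+1)+\sum_{u:\,m_u>KN/c}m_u+\sum_{u\in V^+:\,m_u\le KN/c}|S_u\cap T_u| .\tag{6}$$

By (1) and (2), the middle term has expectation at most $2N\alpha/K$.

The set $T_u$ depends only on the estimator's output and the memberships of other vertices. Under $\mathbf P_k$ it is therefore independent of $S$ given $\mathcal D$, and

$$\mathbb E_k|S\cap T_u|=\mathbb E_k\sum_{n\in T_u}\mathbf P_k(n\in S\mid\mathcal D)\le\big(\mathbb E_k|T_u|\;\mathbb E_k|S\cap S'|\big)^{1/2}.$$

Sum against $\lambda_k$ over the relevant $k$, and apply Cauchy–Schwarz and Corollary 1. The last term of (6) has expectation at most $(4rN\alpha)^{1/2}\,o(N\alpha)^{1/2}=o(N\alpha)$. Letting $\delta\to0$ and $K\to\infty$ proves the first claim.

Every other membership of $V^+$ is an error. So (1) gives $R^*\ge\mathbf P(M\ge(1+\epsilon)k^*)-o(1)$. Now use (2) and let $\epsilon\to0$. ∎

## 4 MATCHING ESTIMATORS

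If $\kappa=\infty$, the empty estimator is asymptotically optimal. We assume $\kappa<\infty$ until Section 4.4.

### 4.1 FINDING THE RARE MEMBERS OF EACH CLIQUE

Under $\mathbf P_k$, the degree of $u$ is Poisson with mean

$$\Psi(k)=\int\big(1-(1-\pi\mu)^k\big)\nu(d\mu).$$

Extend $\Psi$ to real $k\ge0$, and estimate $m_v$ by $\hat m_v=\Psi^{-1}(\deg v)$.

Choose $\omega\to\infty$ so slowly that $\omega\le\ell$, $\omega^4\le k_0/c$ and, if $\kappa=0$, $\omega^2N/N_0\to0$. Put

$$\bar\nu(t)=\int_0^t\mu\,\nu(d\mu),\qquad h=\bar\nu(\omega/k_0),\qquad\mu_0=\max(\omega/k_0,\ \ell^2/N).$$

By (2), $h\sim\omega^{1-\sigma}\ell/\Gamma(2-\sigma)$. Substituting the definitions gives, for large $c$,

$$\ell\ll h\le\omega\ell,\qquad\mu_0\le\ell^2/c,\qquad N\mu_0^2h=o(\ell).\tag{7}$$

If $\alpha\ge c^\gamma$, then also $N\mu_0^2\le c^{-\Omega(1)}$.

Retain each atom independently with probability $h/\bar\nu(\mu_0)$. The *probes* are the retained vertices with $\hat m_v\le2N\mu_0$, and we write $P$ for the set of probes. This set is observable. For the analysis, let $P_-$ and $P_+$ be the retained atoms with $\mu_v\le\mu_0$ and $\mu_v\le4\mu_0$ respectively.

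**Proposition 5.** *Each of the following holds w.h.p.*

- **(a)** *$|\hat m_v/m_v-1|\le\xi$ for all $v\in V$, for an explicit $\xi\to0$. Also $V\cap P_-\subseteq P\subseteq P_+$.*
- **(b)** *$|\mathcal C_n\cap P_+|\le5h$ for all $n$. For fixed $j$, any $j$ or fewer members of any $\mathcal C_n$ have at least $\pi^jh/2$ common neighbors in $\mathcal C_n\cap P_-$.*
- **(c)** *Any two cliques share $O(1)$ elements of $P_+$.*
- **(d)** *Let $\bar m$ be a deterministic sequence with $\bar m\mu_0\to0$. Uniformly over $n$ and $u\notin\mathcal C_n$ with $m_u\le\bar m$, the vertex $u$ has $o(h)$ neighbors in $\mathcal C_n\cap P_+$. It has $O(1)$ such neighbors if $\bar m\mu_0\le c^{-\Omega(1)}$.*
- **(e)** *For fixed $\eta>0$ and a suitable $\epsilon>0$, every $U\subseteq P$ with $\eta h\le|U|\le5h$ that spans at least $\eta|U|^2$ edges has more than $\epsilon|U|$ vertices in one clique.*

The proof is in Appendix A. By (a) and (7), part (d) applies to all probes, with $\bar m=3N\mu_0$.

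Call a nonempty set $U\subseteq P$ *cohesive* if $|U|\le5h$ and any three of its vertices, not necessarily distinct, have at least $\pi^3h/2$ common neighbors in $U$.

**Proposition 6.** *W.h.p., the maximal cohesive sets are exactly the $N$ sets $\mathcal C_n\cap P$. If $\alpha\ge c^\gamma$, they can w.h.p. be found in polynomial time.*

*Proof.* By (a) and (b), each $\mathcal C_n\cap P$ is cohesive. By (c), none of these sets contains another.

Let $U$ be cohesive, take $u,v\in U$, and let $U'$ be their common neighborhood in $U$. Then $|U'|\ge\pi^3h/2$, and each vertex of $U'$ has at least $\pi^3h/2$ neighbors in $U'$. Hence $U'$ spans at least $\pi^3|U'|^2/20$ edges. By (e), some clique contains at least $\epsilon'h$ vertices of $U'$, for a constant $\epsilon'>0$. By (d), this clique contains both $u$ and $v$.

Call a clique *large* if it contains at least $\epsilon'h$ vertices of $U$. We have shown that any two vertices of $U$ share a large clique. By (c) and $|U|\le5h$, there are $O(1)$ large cliques. By (c) again, only $O(1)$ vertices of $U$ lie in two of them. So some $u\in U$ lies in exactly one large clique, and that clique contains all of $U$. This proves the first claim.

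If $\alpha\ge c^\gamma$, part (d) gives a constant $j$ such that a probe outside $\mathcal C_n$ has fewer than $j$ neighbors in $\mathcal C_n\cap P$. For each $j$-subset of $P$, form its common neighborhood $U_1$ in $P$. Then form the set $U_2$ of probes with at least $j$ neighbors in $U_1$.

If the $j$-subset lies in $\mathcal C_n$, the choice of $j$ gives $U_1,U_2\subseteq\mathcal C_n$. Part (b), applied to $j+1$ vertices, gives $U_2\supseteq\mathcal C_n\cap P$. So it suffices to keep the maximal sets among the cohesive candidates $U_2$. ∎

We now know $S_v$ for every probe, up to a common relabeling of the cliques. If the procedure does not return $N$ sets, we output empty sets.

**The case $\kappa=0$.** Put $u$ in $\hat{\mathcal C}_n$ if $\hat m_u\le\omega N/c$ and $u$ has at least $\pi h/2$ neighbors in $\mathcal C_n\cap P$. Part (d) applies with $\bar m=2\omega N/c$. Together with (b), it shows that w.h.p. every vertex with $\hat m_u\le\omega N/c$ is assigned exactly its own cliques. By (1) and (2), the expected error is at most

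$$\mathbf P\big(M>\omega N/(2c)\big)+o(1)\le4/\omega+o(1).$$

This proves parts 1 and 3 of Proposition 1 for $\kappa=0$.

### 4.2 DECODING THE REMAINING VERTICES

Now let $0<\kappa<\infty$. For large $c$ we have $\mu_0=\omega/k_0$, and every atom is retained.

We may assume that $\mu_v$ is known for each probe. Given all memberships and $G$, the weights of the vertices are independent Beta$(m_v-\sigma,\,N-m_v+c+\sigma)$ variables. Redrawing them from these laws leaves their joint law with the memberships and $G$ unchanged. Once Proposition 6 has supplied $m_v$ for the probes, the estimator can make these draws itself.

Fix a small $\epsilon>0$ and a large $K$. Let $\mathcal W$ be the set of atoms in the window $[1/(Kk_0),\,K/k_0]$. By (a), w.h.p. all vertices in $\mathcal W$ are probes. Atoms of $\mathcal W$ outside $V$ affect none of the statistics below.

Call $u$ a *target* if $\epsilon k_0\le\hat m_u\le(1-\epsilon)k^*$. Targets are not probes, since $N\mu_0=O(\omega c)=o(k_0)$. We assign non-targets to no clique. For a target, let

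$$\mathcal L(T)=\prod_{v\in\mathcal W}\mathbf P(Y_v\mid S=T,\,S_v),$$

and let $\hat S_u$ maximize $\mathcal L(T)$ subject to $|T|\le\hat m_u/(1-\xi)$.

**Proposition 7.** *If $K$ is large enough in terms of $\epsilon$, then for every $\delta\in(0,1)$ there is $\eta\in(0,\delta]$ with the following property. Uniformly over $\epsilon k_0/2\le k\le(1-\epsilon/2)k^*$, with $\mathbf P_k$-probability $1-o(1)$, every $T$ with*

$$|T|\le(1+\eta)k,\qquad|T\cap S|\le(1-\delta)k$$

*has $\mathcal L(T)<\mathcal L(S)$.*

*Proof.* Put $y=k/k_0$, which ranges over a compact subset of $(0,\infty)$. On the window, $(1-\mu)^{c+\sigma-1}\to1$ and $F_0(k)-\mathrm{mi}(k\mu)\to0$ uniformly. By (2), the window has $\nu$-mass $O(k\ell)$, and

$$\frac1{k\ell}\int_{\rm window}F_0(k)\,d\nu=y^{\sigma-1}\int_{y/K}^{yK}\frac{\mathrm{mi}(x)\,x^{-1-\sigma}}{\Gamma(1-\sigma)}dx+o(1).$$

We have $y^{\sigma-1}I\ge(1-\epsilon/2)^{\sigma-1}>1$. So for large $K$ and $c$, the left side is at least $1+4\theta$, for a constant $\theta\in(0,1)$.

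Take $A\subseteq S$ with $a=|A|\le(1-\delta)k$, and put

$$\Xi_A=\sum_{v\in\mathcal W}z_v,\qquad z_v=\log\frac{p_S(Y_v)}{p_A(Y_v)} .$$

For a given atom, Proposition 2 gives $\mathbb Ez=F_0(k)-F_0(a)\ge(1-a/k)F_0(k)$. Hence $\mathbb E\Xi_A\ge(1+4\theta)(k-a)\ell$.

On the window, $z$ is bounded above by a constant. Indeed, the ratio is at most $(1-\pi\mu)^{-k}$ if $Y=0$, and at most $(1-e^{-\pi\delta k\mu})^{-1}$ if $Y=1$. Also $\mathbb Ee^{-z}\le1$, so $\mathbb Ee^{|z|}=O(1)$.

For $0<s\le1/2$ we have $e^{-sz}-1\le-sz+4s^2e^{|z|}$. The Poisson product formula and Markov's inequality give

$$\mathbf P_k\big(\Xi_A\le(1+3\theta)(k-a)\ell\big)\le\exp\{-s\theta\delta k\ell+O(s^2k\ell)\}.$$

Take $s$ to be a small constant and sum over at most $2^k$ sets. Then w.h.p.

$$\Xi_A>(1+3\theta)(k-a)\ell\quad\text{for all such }A.\tag{8}$$

Let $\mathcal F$ be as in the proof of Proposition 3. If $T\cap S=A$ and $|T\setminus S|=b$, then $\mathcal L_{A,b}:=\mathbb E[\mathcal L(T)\mid\mathcal F]$ is the likelihood of independent outcomes with

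$$\mathbf P(Y_v=0)=(1-\pi)^{|S_v\cap A|}(1-\pi\mu_v)^b .$$

Given $S$, the atoms and their memberships in $A$, the true likelihood of the outcomes is $\mathcal L_{A,k-a}=e^{-\Xi_A}\mathcal L(S)$. Thus $\mathbb E[\mathcal L_{A,b}/\mathcal L_{A,k-a}]\le1$. With probability at least $1-2^k(2k+1)e^{-k}=1-o(1)$, therefore,

$$\mathcal L_{A,b}\le e^{k-\Xi_A}\mathcal L(S)\quad\text{for all such }A\text{ and all }b\le2k.\tag{9}$$

Set $\eta=\theta\delta$. The sets $T$ in the statement have $b\le(1+\theta)(k-a)$. Since $N/k=O(c)$, the number of them with given $A$ and $b$ is at most

$$N^b/b!\le e^k(N/k)^b\le\exp\{k+(1+2\theta)(k-a)\ell\}.$$

The events (8) and (9) belong to $\mathcal F$. On them, Markov's inequality bounds the conditional probability that some such $T$ has $\mathcal L(T)\ge\mathcal L(S)$ by

$$2^k(2k+1)e^{2k}e^{-\theta\delta k\ell}=o(1).\qquad∎$$

*Proof of Proposition 1, part 1.* By (a), w.h.p. every target has $m_u$ in the range of Proposition 7. Moreover, $S_u$ is a candidate in the maximization, and all candidates have size at most $(1+o(1))m_u$.

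For a target that satisfies the conclusion of Proposition 7, we get $|\hat S_u\triangle S_u|\le3\delta m_u$. Any other target contributes at most $3m_u$, and by the Mecke formula these contributions have expected total $o(N\alpha)$. A non-target contributes $m_u$. By (1) and (2),

$$\limsup R^*\le3\delta+\mathbf P(\kappa W<2\epsilon)+\mathbf P\big(\kappa W>(1-2\epsilon)I^{1/(1-\sigma)}\big).$$

Let $\delta\to0$, then $\epsilon\to0$, and combine with Proposition 4. ∎

### 4.3 A POLYNOMIAL-TIME DECODER

The maximization above searches over exponentially many sets. We can instead test each membership separately.

*Proof of Proposition 1, part 3.* It remains to treat $0<\kappa<\infty$. Define the targets with $I_{\rm sep}^{1/(1-\sigma)}k_0$ in place of $k^*$. For a target $u$ and a clique $n$, put

$$\Lambda_n=\sum_{v\in\mathcal C_n\cap\mathcal W}\log\frac{g_{1,v}(Y_v)}{g_{0,v}(Y_v)},$$

where $g_{0,v}$ and $g_{1,v}$ are the laws on $\{0,1\}$ with

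$$g_{0,v}(0)=e^{-\pi\hat m_u\mu_v},\qquad g_{1,v}(0)=(1-\pi)e^{-\pi\hat m_u\mu_v}.$$

Assign $u$ to clique $n$ if $\Lambda_n\ge(1+\theta)\ell$, where $\theta>0$ is chosen below. With Proposition 6, this takes polynomial time.

Under $\mathbf P_k$, condition on $S$. The atoms of $\mathcal C_n\cap\mathcal W$ form a Poisson process with intensity $\mu\,\nu(d\mu)$ on the window, whose total mass is $O(\ell)$. Their outcomes are independent. The probability of outcome 0 is $(1-\pi\mu)^k$ if $n\notin S$, and $(1-\pi)(1-\pi\mu)^{k-1}$ if $n\in S$. Let $\Lambda_n^*$ be the exact log-likelihood ratio of the second case against the first.

W.h.p., $|\mathcal C_n\cap\mathcal W|=O(\ell)$ for all $n$. By (a), corresponding summands of $\Lambda_n$ and $\Lambda_n^*$ differ by $o(1)$ or are both $-\infty$. So uniformly, the two sums differ by $o(\ell)$ or are both $-\infty$.

For $n\in S$, the summands of $\Lambda_n^*$ are almost surely bounded. So $\Lambda_n^*$ has variance $O(\ell)$ and, with $y=k/k_0$, mean

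$$(1+o(1))\,\ell\,y^{\sigma-1}\int_{y/K}^{yK}\frac{\mathrm{kl}(x)\,x^{-\sigma}}{\Gamma(1-\sigma)}dx .$$

For large $K$ and small $\theta$, this is at least $(1+3\theta)\ell$ throughout the target range. By Chebyshev's inequality, the expected number of $n\in S$ with $\Lambda_n^*\le(1+2\theta)\ell$ is $O(k/\ell)$.

For $n\notin S$ we have $\mathbb Ee^{\Lambda_n^*}\le1$. So the expected number of such $n$ with $\Lambda_n^*\ge(1+\theta/2)\ell$ is at most $Nc^{-1-\theta/2}=o(k)$.

By the Mecke formula, targets contribute $o(1)$ to the expected error. Non-targets are counted as in part 1, and taking $\epsilon$ small finishes the proof. ∎

### 4.4 POSTERIOR DRAWS

*Proof of Proposition 1, part 2.* Let $(\mathcal C'_n)$ be a posterior draw. Its joint law with $G$ is that of the true cover. The error is a pseudometric on covers, so the triangle inequality through an arbitrary estimator gives $\mathbb E\,\mathrm{err}\le2R^*$.

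Conversely,

$$N\alpha\,\mathrm{err}=\sum_n|\mathcal C_n|+\sum_n|\mathcal C_n'|-2\max_\phi\sum_n|\mathcal C_n\cap\mathcal C'_{\phi(n)}| .$$

The first two sums each have mean $N\alpha$. By (3), w.h.p. every $\mathcal C_n'$ has size at most $4\alpha$, so Proposition 4 applies to the draw. With (1) and (2), it bounds the mean of the maximum by $N\alpha(1-R_I(\kappa)+o(1))$. ∎

## 5 RELATED WORK

The closest recovery results concern graph projections of random hypergraphs. Bresler et al. (2024, 2025) determine the thresholds for partial and exact recovery of a homogeneous $d$-uniform hypergraph with fixed $d$. There, the optimal error jumps from 0 to 1 at a critical exponent. Gong et al. (2025) study noisy projections, and Morgan and Guo (2026) give an achievability result for a heterogeneous model. Bresler et al. (2025) also ask when the cliques of a random intersection graph can be recovered. Proposition 1 gives the full error curve for one such model, with growing cliques, power-law weights and missing edges.

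For homogeneous random intersection graphs, Nikoletseas et al. (2012) identify the generating cliques by showing that a large clique must come from a single group. Göbel et al. (2025) strengthen this principle. They also give robust polynomial-time algorithms for cliques of size much greater than $\sqrt{|V|\log|V|}$, at edge densities bounded away from one. Proposition 6 applies a principle of this kind to the probes, and its use of common neighborhoods of small seeds follows Behrisch and Taraz (2006).

These arguments do not reach the typical vertices of our model. When $\kappa>0$, two members of a clique share about $(N/c^2)WW'$ other cliques, where $W'$ is an independent copy of $W$, and this number diverges.

Our analysis of one vertex draws on group testing. The noisy-OR channel is the dilution model of Atia and Saligrama (2012). Proposition 7 is an information-density argument in the style of Scarlett and Cevher (2016), and Section 4.3 uses separate decoding (Scarlett and Cevher, 2018). All-or-nothing thresholds for noiseless designs were proved by Truong et al. (2020), Niles-Weed and Zadik (2021) and Coja-Oghlan et al. (2022). Comparing the posterior with a null model, as in Proposition 3, is standard in that literature. Our problem differs in that the tests are noisy, have sizes on all scales, and must themselves be recovered from the graph.

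## 6 DISCUSSION

Under Assumption A, no inference method can asymptotically improve on the error $R_I(\kappa)$. A posterior draw reports about the right number of memberships, but a fraction $R_I(\kappa)$ of them are false. It recovers almost none of the memberships of the vertices above $k^*$. Cliques inferred for the best-connected vertices therefore call for the most caution.

Two questions remain open. First, we do not prove that the gap between $I_{\rm sep}$ and $I$ is computationally necessary. Second, the limiting curve requires $\alpha\gg\log c$, whereas the co-authorship cliques inferred by Williamson and Tec have about nine members. Proposition 3 holds for such parameters, but we have no matching estimator there.

## APPENDIX A: PROOF OF PROPOSITION 5

Let $\mathcal A$ be the set of atoms of size at least $c^{-C}$. For a large constant $C$ we have $N\bar\nu(c^{-C})\to0$, so w.h.p. $V\subseteq\mathcal A$. Also $\nu([c^{-C},1))$ is polynomial in $c$, so w.h.p. $|\mathcal A|\le c^{C'}$ for a constant $C'$. All union bounds over atoms below are taken over $\mathcal A$.

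**(a)** We first show that $\Psi(k)/k^\sigma$ is nondecreasing when $c\ge2$. Under the substitution $y=-\log(1-\pi\mu)$, the measure $\nu$ becomes $y^{-1-\sigma}g(y)\,dy$. Here $g$ is proportional to

$$\big((1-\mu)y/\mu\big)^{1+\sigma}(1-\mu)^{c-2}(1-\pi\mu)$$

for $\mu<1$, and vanishes beyond that range. Both $(1-\mu)/(1-\pi\mu)$ and $-(1-\pi\mu)\log(1-\pi\mu)/\mu$ are nonincreasing, so $g$ is nonincreasing. The claim follows from

$$\Psi(k)=k^\sigma\int_0^\infty(1-e^{-z})z^{-1-\sigma}g(z/k)\,dz .$$

For $k\ge1$ we have $\Psi(k)\ge\pi\alpha$. Put $\xi'=(\ell/\alpha)^{1/4}$. By the Mecke formula and a Chernoff bound, the expected number of vertices with $|\deg v/\Psi(m_v)-1|>\xi'$ is at most

$$2N\alpha\exp\{-\pi\sqrt{\alpha\ell}/3\}=o(1).$$

So w.h.p. every ratio $\hat m_v/m_v$ lies between $(1-\xi')^{1/\sigma}$ and $(1+\xi')^{1/\sigma}$. This defines $\xi$.

Since $N\mu_0\ge\ell^2$, binomial tail bounds give $m_v\le\frac32N\mu_0$ for all atoms with $\mu_v\le\mu_0$. They also give $m_v\ge3N\mu_0$ for all atoms with $\mu_v>4\mu_0$. The two inclusions follow.

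**(b)** The function $\bar\nu$ is concave. So $|\mathcal C_n\cap P_-|$ is Poisson$(h)$, and $|\mathcal C_n\cap P_+|$ is Poisson with mean at most $4h$. As $h\gg\ell$, w.h.p. these counts are at least $0.9h$ and at most $5h$, respectively, for all $n$.

Given the memberships, the edges supplied by clique $n$ alone give any $j$ or fewer of its members at least Binomial$(\lceil0.9h\rceil-j,\pi^j)$ common neighbors in $\mathcal C_n\cap P_-$. The failure probability is $e^{-\Omega(h)}$, and there are only polynomially many choices.

**(c)** The count $|\mathcal C_n\cap\mathcal C_{n'}\cap P_+|$ is Poisson with mean at most $16h\mu_0\le c^{-1/2}$. It is at least $r$ with probability at most $c^{-r/2}$. Take $r$ to be a large constant.

**(d)** Condition on the retained atoms, on $S_u$ and on $\mathcal C_n$, with $u\notin\mathcal C_n$ and $|\mathcal C_n\cap P_+|\le5h$. The number of cliques in $S_u$ that meet $\mathcal C_n\cap P_+$ is binomial, with mean at most $\chi h$, where $\chi=20\bar m\mu_0\to0$. It is at least $t$ with probability at most $(e\chi h/t)^t$.

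For $t=\sqrt\chi\,h+\ell=o(h)$, this probability is at most $(e\sqrt\chi)^\ell$, which is smaller than any power of $1/c$. If $\chi\le c^{-\Omega(1)}$, a large constant $t$ suffices for the union bound. Every neighbor of $u$ in $\mathcal C_n\cap P_+$ lies in one of these cliques, and by (c) each clique supplies $O(1)$ of them.

**(e)** Condition on the retained atoms. Fix $U\subseteq P_+\cap\mathcal A$ of size $d\in[\eta h,5h]$. The counts $X_n=|\mathcal C_n\cap U|$ are independent, and

$$\mathbf P(X_n=j)\le b^j/j!,\qquad b=4\mu_0d\le c^{-1/2}.$$

If no $X_n$ exceeds $\epsilon d$, then the number of edges in $U$ is at most

$$\Sigma=\sum_n\binom{X_n}2\mathbf 1\{X_n\le\epsilon d\}.$$

Let $t=\ell/(2\epsilon d)$, which tends to 0. For $2\le j\le\epsilon d$,

$$t\Big(\binom j2-1\Big)\le tj(j-2)\le(j-2)\ell/2 .$$

Hence $b^je^{t\binom j2}\le b^2e^t$ in this range. By (7),

$$\mathbb Ee^{t\Sigma}\le\exp(2Nb^2)=\exp\{o(d\ell)\}.$$

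Therefore

$$\mathbf P(\Sigma\ge\eta d^2)\le\exp\{-\eta d\ell/(2\epsilon)+o(d\ell)\}.$$

There are at most $e^{C'd\ell}$ choices of $U$. Taking $\epsilon=\eta/(2C'+4)$ and summing over $d$ shows that w.h.p. no such set has $\Sigma\ge\eta d^2$. Since $P\subseteq P_+\cap\mathcal A$ w.h.p., this proves (e). ∎
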